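# Random Matrix Statistics in Correlation Fronts of Fermions under Dephasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the correlation front of a tight-binding chain with dephasing at a fixed rate $\gamma$, an interacting open system to which the Wick theorem does not apply. The initial state may be non-Gaussian. It is assumed to be number conserving, to have a finite correlation range, and to have a mean front amplitude $g$, which is automatic for periodic states. For $0\le\gamma<4$ and every $n$, we prove that the $n$th moment of the front, multiplied by $e^{n\gamma t}$, converges to a soft-edge expression of the Gaussian orthogonal and symplectic ensembles times $g^n(1-\gamma/4)^{-n(n+1)/2}$. The threshold is sharp: for the alternating state this law fails at every $\gamma\ge4$. For product states and $\gamma$ below an absolute constant, the generating function converges as well, and when $g\neq0$ a Gaussian average of it gives the orthogonal Tracy–Widom distribution.

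---

***Introduction.*** After a quench, correlations in a lattice system spread inside a light cone [1,2]. For free fermions, the two-point function at the edge of the cone has an Airy profile [3]. Higher correlators carry more structure. Eisler and Rácz found the edge statistics of the Gaussian Unitary Ensemble (GUE) in the density front of a melting domain wall [4]. Edge laws for density fronts have since been derived in the folded XXZ chain [5] and in the XXZ chain [6]. In these problems the front moves into the vacuum.

A correlation front moves through a medium of finite density. Fujimoto and Sasamoto [7] showed that, for free fermions released from the alternating state, its moments are governed by the Gaussian Orthogonal and Symplectic Ensembles (GOE and GSE). They extended this to periodic occupation patterns and left the effect of interactions open. Their derivation rests on the Wick theorem, so it needs both a Gaussian initial state and quadratic dynamics. We know of no later result on these moments that removes either assumption.

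This Letter removes both. We add dephasing, which makes the generator quartic and equivalent to a Hubbard Hamiltonian with imaginary interaction [8]. For this model, Ishiyama, Fujimoto and Sasamoto obtained the density profile [9], a contour formula for the multiparticle propagator [10], and the current statistics [11]. Essler and Penc analyzed the late-time decay of local operators [12]. Here we determine all the $2n$-point correlators at the ballistic front.

| | Dynamics | Initial state | $n$th moment of the front |
|---|---|---|---|
| Ref. [7] | free | periodic occupation patterns | GOE/GSE expression |
| This work | dephasing, $0\le\gamma<4$ | conditions (A) and (B) below | the same, times $e^{-n\gamma t}(1-\gamma/4)^{-n(n+1)/2}$ |
| This work | dephasing, $\gamma\ge4$ | alternating | the law fails already for $n=1$ |

***Setup.*** Let $\hat a_m$, $m\in\mathbb Z$, be fermionic annihilation operators and $\hat n_m=\hat a_m^\dagger\hat a_m$. The state evolves by

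$$
\frac{d\hat\rho}{dt}=-\mathrm i[\hat H,\hat\rho]-\frac\gamma2\sum_m[\hat n_m,[\hat n_m,\hat\rho]],\qquad \hat H=-\sum_m(\hat a^\dagger_{m+1}\hat a_m+\hat a^\dagger_m\hat a_{m+1}). \tag{1}
$$

We write $\langle\cdot\rangle_t$ for averages on the infinite chain. The observables are those of Ref. [7]:

$$
\hat F_l=\sum_{m\ge l}\hat a^\dagger_m\hat a_{-m},\qquad M_n(t,l)=\langle\hat F_l^{\,n}\rangle_t=n!\sum_{l\le m_1<\dots<m_n}\Big\langle\prod_{j=1}^n\hat a^\dagger_{m_j}\hat a_{-m_j}\Big\rangle_t , \tag{2}
$$

with $l\ge1$. The generating function is $Q(\lambda,t,l)=\sum_{n\ge0}\lambda^nM_n(t,l)/n!$, and the front is probed at $l_{t,s}=\lfloor2t+s(2t)^{1/3}/2\rfloor$.

We use two conditions on the initial state.

**(A)** Monomials with unequal numbers of creation and annihilation operators have zero average. Moreover, for some integer $D\ge0$, we have $\langle\hat A\hat B\rangle_0=\langle\hat A\rangle_0\langle\hat B\rangle_0$ whenever $\hat A$ is supported on sites $\le m$ and $\hat B$ on sites $>m+D$.

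The case $D=0$ consists of product states with arbitrary site densities. Larger $D$ includes every state made from these by a finite-depth circuit of local number-conserving gates, Gaussian or not. Define

$$
g_r=(-1)^r\sum_{|d|\le D}\tau_d\,\mathrm i^d\langle\hat a^\dagger_{r+d}\hat a_r\rangle_0,\qquad \tau_d=\begin{cases}1-\gamma/2,&d\text{ odd and positive},\\1,&\text{otherwise}.\end{cases} \tag{3}
$$

**(B)** The means $N^{-1}\sum_{r=1}^Ng_r$ and $N^{-1}\sum_{r=1}^Ng_{-r}$ converge to a common limit $g$, called the front amplitude.

Periodic states satisfy (B), and the alternating state $\prod_m\hat a^\dagger_{2m}|0\rangle$ has $g=1/2$. Finally, for $\gamma<4$ put

$$
q=\frac1{1-\gamma/4},\qquad H(z,s)=\det\Big[1-\frac z2\mathrm{Ai}\Big(\frac{x+y}2\Big)\Big]_{L^2(s,\infty)}=\sum_{n\ge0}(-z)^nh_n(s). \tag{4}
$$

The function $H(1,s)$ is the GOE Tracy–Widom distribution [13].

***Emergence of a determinant at the front.*** Our main result is that the correlators at the front become determinants up to one explicit factor. With $J_p$ the Bessel function, the kernel is

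$$
K_t(m,m')=\sum_{r\in\mathbb Z}g_r\,J_{m-r}(2t)\,J_{m'+r}(2t). \tag{5}
$$

**Theorem 1.** *Let $0\le\gamma<4$ and assume (A). For $n\ge1$ and $\kappa\ge1$ there are $C$ and $t_0$, depending only on $n,\gamma,D,\kappa$, such that for $t\ge t_0$ and $l\ge2t-\kappa t^{1/3}$,*

$$
\sum_{l\le m_1<\dots<m_n}\Big|e^{n\gamma t}\Big\langle\prod_{j=1}^n\hat a^\dagger_{m_j}\hat a_{-m_j}\Big\rangle_t-q^{n(n+1)/2}\det[K_t(m_i,m_j)]_{i,j=1}^n\Big|\le Ct^{-1/3}. \tag{6}
$$

*For $D=0$ the bound improves to $Ct^{-2/3}$. If (B) also holds, then for every $n$ and every real $s$,*

$$
\lim_{t\to\infty}e^{n\gamma t}M_n(t,l_{t,s})=q^{n(n+1)/2}\,g^n\,n!\,h_n(s). \tag{7}
$$

The moment formulas of Ref. [7] are the case $\gamma=0$, $D=0$. For $\gamma>0$ the exponent of $q$ is quadratic in $n$, so it cannot be absorbed by rescaling the kernel.

The exponent has a simple reading. The correlator is built from $n$ pairs, each made of a right mover and a left mover of maximal speed. Each pair contributes a factor $qg$ when it is emitted. Any two pairs then cross once, with transmission amplitude $q$.

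The difficulty in proving this is that a pair resting on one site is not damped. Individual histories can therefore exceed the answer by a factor exponential in $t$. In Sec. II of the Supplemental Material (SM) we derive an exact formula for the propagator in which these large contributions have already cancelled. Theorem 1 is deduced from it in Secs. III and IV.

***Recovery of the GOE Tracy–Widom distribution.*** For weak dephasing, the limit can be exchanged with the sum over $n$. Let $Z$ be a standard normal variable, and let $\mathbb E$ denote its average.

**Theorem 2.** *There is an absolute constant $\gamma_0>0$ with the following property. Let $0\le\gamma<\gamma_0$, and assume (A) with $D=0$ and (B). Then, for all $\lambda\in\mathbb C$ and $s\in\mathbb R$,*

$$
\lim_{t\to\infty}Q(\lambda e^{\gamma t},t,l_{t,s})=\mathbb E\,H\big(-\lambda g\,q^{1/2}e^{Z\sqrt{\ln q}},s\big), \tag{8}
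$$

$$
\lim_{t\to\infty}\mathbb E\,Q\big(\lambda e^{\gamma t}q^{-1/2}e^{\mathrm iZ\sqrt{\ln q}},t,l_{t,s}\big)=H(-\lambda g,s). \tag{9}
$$

*If $g\ne0$, the limit (9) at $\lambda=-1/g$ is the GOE Tracy–Widom distribution.*

Thus weak dephasing turns the Fredholm determinant of the free chain into a log-normal mixture of such determinants. The proof is in Sec. V of the SM.

***GOE and GSE correlation functions in the moments.*** Let $I_n^{\alpha}(s)$ be the integral over $(s,\infty)^n$ of the soft-edge $n$-point correlation function of $\alpha=\mathrm{GOE},\mathrm{GSE}$, normalized as in Refs. [7,14], with $I_0^\alpha=1$. Bornemann's formulas [14], which were first applied to the front in Ref. [7], are equivalent to

$$
h_{2n}=\frac{(-1)^n}{n!}I_n^{\rm GSE},\qquad \sum_{k\ge0}[\lambda(2-\lambda)]^k(h_{2k}-\lambda h_{2k+1})=\sum_{n\ge0}\frac{(-\lambda)^n}{n!}I_n^{\rm GOE}. \tag{10}
$$

The second identity determines the odd coefficients recursively. Hence, for $\gamma<4$ and under (A) and (B), Eq. (7) expresses every moment through the two ensembles. In particular,

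$$
e^{2n\gamma t}M_{2n}\to(-1)^n\frac{(2n)!}{n!}g^{2n}q^{n(2n+1)}I_n^{\rm GSE},\qquad e^{\gamma t}M_1\to gq\,(I_1^{\rm GOE}-2I_1^{\rm GSE}). \tag{11}
$$

The restriction $\gamma<4$ is necessary.

**Theorem 3.** *Start from the alternating state and fix $s$. If $\gamma=4$, then*

$$
\lim_{t\to\infty}(2t)^{-2/3}e^{4t}M_1(t,l_{t,s})=\frac14\int_0^\infty y^2\mathrm{Ai}(s+y)\,dy. \tag{12}
$$

*If $\gamma=4\cosh\vartheta$ with $\vartheta>0$, then as $t\to\infty$,*

$$
e^{\gamma t}M_1(t,l_{t,s})=\frac{\coth\vartheta}{2(1-e^{-2\vartheta})}\,e^{4t\sinh\vartheta-2\vartheta l_{t,s}}+O(1). \tag{13}
$$

Neither profile is proportional to $h_1(s)=\frac12\int_s^\infty\mathrm{Ai}$, so no time-dependent normalization restores the random matrix law. The proof is in Sec. VI of the SM.

***Discussion.*** We comment on (i) the initial state, (ii) the threshold, and (iii) the scope of the results.

(i) Under (A) and (B), the initial state enters Eq. (7) only through $g$, and the limit is nontrivial exactly when $g\ne0$. For periodic occupation patterns this is the staggered-density criterion of Ref. [7]. In general a staggered density is not needed. The dimer state $\prod_k2^{-1/2}(\hat a^\dagger_{2k}+\hat a^\dagger_{2k+1})|0\rangle$ has uniform density, and Eq. (3) gives $g=\mathrm i/(2q)$.

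(ii) The value $\gamma=4$ is known from the two-point problem, where the relaxation of a staggered density changes from oscillatory to overdamped [9,15]. Theorem 3 is a short consequence of that problem. Theorem 1 shows that no higher moment breaks down at a smaller rate.

(iii) The interaction treated here is dissipative, and the case of Hamiltonian interactions such as the XXZ coupling remains open. We have not optimized $\gamma_0$, and we do not claim Theorem 2 for all $\gamma<4$. The signal is damped by $e^{-n\gamma t}$, which limits the times at which it could be measured.

***Conclusions and prospects.*** For initial states obeying (A) and (B), the GOE and GSE moments of the correlation front survive dephasing at every rate below 4. After the damping is removed, the interaction changes them only through $g$ and the factor $q^{n(n+1)/2}$. Natural next problems are the higher moments at $\gamma=4$, where $q$ diverges, and initial states with long-range correlations.

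---

# Supplemental Material

The sections cover (I) the equation of motion, (II) an exact formula for the propagator, (III) bounds near the front, and (IV)–(VI) the proofs of Theorems 1–3.

## I. Equation of motion for the correlators

For $x,y\in\mathbb Z^n$ define

$$
\Psi_t(x;y)=e^{n\gamma t}\,\mathrm i^{\sum x_k-\sum y_k}\langle\hat a^\dagger_{x_1}\cdots\hat a^\dagger_{x_n}\hat a_{y_n}\cdots\hat a_{y_1}\rangle_t .
$$

The first term inside the modulus in Eq. (6) equals $(-1)^{\sum m_k}\Psi_t(m;-m)$. The dissipator multiplies the monomial above by $-\gamma(n-\sum_{i,j}\delta_{x_i,y_j})$. Therefore, as in Ref. [8],

$$
\partial_t\Psi_t=L\Psi_t,\qquad L\Psi=\sum_{a=1}^{2n}[\Psi(\cdot-e_a)-\Psi(\cdot+e_a)]+\gamma\sum_{i,j}\delta_{x_i,y_j}\Psi, \tag{S1}
$$

where $e_a$ are the unit vectors of $\mathbb Z^{2n}$. The operator $L$ is bounded, so

$$
\Psi_t(x;y)=\sum_{x',y'}G_t(x,y|x',y')\Psi_0(x';y').
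$$

Here $G_t$ is the kernel of $e^{tL}$ on functions antisymmetric in $x$ and in $y$, and $x',y'$ run over increasing tuples.

Suppose $\Psi_0(x';y')\ne0$, and order the $2n$ points on the line. By (A), any gap longer than $D$ has equally many points of $x'$ and $y'$ on its left. No such gap can lie between $x'_k$ and $y'_k$. Thus

$$
y'_k=r_k,\qquad x'_k=r_k+d_k,\qquad|d_k|\le2nD, \tag{S2}
$$

which defines $r_k$ and $d_k$.

In the norm $\sup|\Psi|e^{\sum x_k-\sum y_k}$ we have $\|\Psi_0\|\le e^{2n^2D}$ and $\|L\|\le(7+\gamma)n$. Also $\sum_{1\le m_1<\dots<m_n}e^{-2\sum m_k}\le e^{-n^2}$. Hence

$$
\Sigma_n:=\sum_{l\le m_1<\dots<m_n}|\Psi_t(m;-m)|\le\exp[2n^2D+(7+\gamma)nt-n^2]. \tag{S3}
$$

In particular, the series in Eq. (2) converges absolutely.

## II. Exact formula for the propagator

We integrate Bethe eigenfunctions over nested contours, a method used in Refs. [10,17]. Integrals over auxiliary times also appear in Ref. [11]. The formula below is specific to final configurations in which all of $x$ lies to the right of all of $y$.

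### A. Statement

For $p\in\mathbb Z$ let

$$
f_p(U)=\oint\frac{dz}{2\pi\mathrm iz}\,z^pe^{(t-U)/z-(t+U)z},\qquad f_p(0)=J_p(2t), \tag{S4}
$$

where the contour circles the origin.

Place $n$ *left movers* in slots $1,\dots,n$ and $n$ *right movers* in slots $n+1,\dots,2n$, numbering each kind from the left. Let $S=\{S_1<\dots<S_n\}\subset\{1,\dots,2n\}$ have complement $\{\bar S_1<\dots<\bar S_n\}$. Fix a sequence of adjacent exchanges that brings the right movers to $S$, each exchange moving a right mover leftwards past a left mover. The pairs that cross form the set $\mathcal C(S)=\{(i,j):S_i<\bar S_j\}$.

Let $\Omega=|{\downarrow}\cdots{\downarrow}{\uparrow}\cdots{\uparrow}\rangle\in(\mathbb C^2)^{\otimes2n}$, with $n$ spins of each kind, and let $\Pi_a$ swap factors $a$ and $a+1$. For $E\subset\mathcal C(S)$, define $B_{S,E}$ by acting on $\Omega$ along the chosen sequence. An exchange of slots $a,a+1$ acts as $1-\Pi_a$ if the crossing belongs to $E$, and as $-\Pi_a$ otherwise.

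Give spin $\downarrow$ to the points of $y'$ and spin $\uparrow$ to those of $x'$. Sort the list $(y',x')$ into $\xi_1\le\dots\le\xi_{2n}$, putting $\downarrow$ first in a tie, and let $\varsigma$ be the resulting spin word. Let $b_{S,E}$ be $\langle\varsigma|B_{S,E}\rangle$ times the sign of the sorting permutation. Then $|b_{S,E}|\le2^{|E|}$.

For $u\in[0,\infty)^E$ put

$$
U_i=\sum_ju_{ij},\qquad V_j=\sum_iu_{ij},\qquad|u|=\sum_{i,j} u_{ij},\qquad d\nu_E=\gamma^{|E|}e^{\gamma|u|}du .
$$

Let $\Delta_t$ be the region where all $U_i$ and $V_j$ are less than $t$. For $E=\emptyset$ there is no integration and $U_i=V_j=0$.

**Proposition.** *If $\gamma\ge0$, $t>0$ and $\min x>\max y$, then*

$$
G_t(x,y|x',y')=\sum_S\sum_{E\subset\mathcal C(S)}b_{S,E}\,(-1)^{\sum_j(\xi_{\bar S_j}-y_j)}\int_{\Delta_t}d\nu_E\,\det[f_{x_k-\xi_{S_i}}(U_i)]_{i,k}\,\det[f_{\xi_{\bar S_j}-y_k}(V_j)]_{j,k}. \tag{S5}
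$$

### B. Bethe eigenfunctions

Identify a function of $(x';y')$, antisymmetric in each group, with $\langle\Omega|\psi(y',x')\rangle$. Here $\psi:\mathbb Z^{2n}\to(\mathbb C^2)^{\otimes2n}$ has $n$ spins of each kind and is antisymmetric under joint exchange of positions and spins. As a function of its initial point, $G_t$ evolves by the transpose of $L$:

$$
L^{\sf T}\psi=\sum_a[\psi(\xi+e_a)-\psi(\xi-e_a)]+\gamma\sum_{a<b}\delta_{\xi_a,\xi_b}\psi .
$$

We recall the Bethe ansatz [16]. Let $\phi(\xi)=\sum_PA_P\prod_ak_{P(a)}^{-\xi_a}$, summed over permutations of $2n$ elements. Set $\psi=\phi$ for $\xi_1\le\dots\le\xi_{2n}$. This extends antisymmetrically to an eigenfunction with eigenvalue $\sum_a(1/k_a-k_a)$ provided that, in any two adjacent slots,

$$
(1+\Pi)\phi(r,r)=0,
$$
$$
\phi(r+1,r)+\Pi\phi(r,r+1)-\phi(r,r-1)-\Pi\phi(r-1,r)=\gamma\phi(r,r).
$$

The first condition excludes triple occupancy. The second equates $L^{\sf T}\psi$ with the free action on $\phi$ at a doubly occupied site.

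Both conditions hold if exchanging $k$ in slot $a$ with $k'$ in slot $a+1$ multiplies the amplitude by

$$
Y_a(\delta)=-\Pi_a+\frac\gamma{\delta-\gamma}(1-\Pi_a),\qquad\delta=k'+\frac1{k'}-k-\frac1k .
$$

Indeed, they require the factor $-1$ on triplets and $(\delta+\gamma)/(\delta-\gamma)$ on the singlet. These are Yang's operators. They satisfy $Y_a(\delta)Y_a(-\delta)=1$ and

$$
Y_a(\delta)Y_{a+1}(\delta+\delta')Y_a(\delta')=Y_{a+1}(\delta')Y_a(\delta+\delta')Y_{a+1}(\delta),
$$

so $A_{\rm id}$ determines all the $A_P$ consistently.

Choose $A_{\rm id}=\Omega$ and $k=(-1/w_1,\dots,-1/w_n,z_1,\dots,z_n)$. Put $\alpha_i=z_i+1/z_i$ and $\beta_j=w_j+1/w_j$. Every $P$ is a permutation within the two groups followed by a shuffle $S$. The first step multiplies $\Omega$ by a sign, because $\Omega$ is symmetric within each group. Hence $\phi$ is the signed sum, over permutations of the $z$'s and of the $w$'s, of

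$$
\sum_{S,E}B_{S,E}\prod_{(i,j)\in E}\frac\gamma{\alpha_i+\beta_j-\gamma}\prod_iz_i^{-\xi_{S_i}}\prod_j(-w_j)^{\xi_{\bar S_j}} .
$$

No pole connects two variables of the same group. Define

$$
\tilde G_t(\xi)=\oint\prod_{i=1}^n\Big[\frac{dz_i}{2\pi\mathrm iz_i}\frac{dw_i}{2\pi\mathrm iw_i}\,z_i^{x_i}(-w_i)^{-y_i}e^{t(1/z_i-z_i+1/w_i-w_i)}\Big]\psi(\xi),
$$

where the contours are the loops $|\alpha_i|=4+\gamma$ and $|\beta_j|=3$ inside the unit disk. Then $\partial_t\tilde G_t=L^{\sf T}\tilde G_t$.

### C. From contours to real integrals

Let $z(\alpha)$ be the root of $z+1/z=\alpha$ in the unit disk, and put $\chi_p(\alpha)=z^pe^{-2tz}/(1/z-z)$. This function is holomorphic for $|\alpha|>2$ and is $O(|\alpha|^{-p-1})$ at infinity. A change of variables gives

$$
f_p(U)=\oint\frac{d\alpha}{2\pi\mathrm i}\,e^{(t-U)\alpha}\chi_p(\alpha).
$$

For $p\ge1$, the same integral along a vertical line with $\operatorname{Re}\alpha>2$ equals $f_p(U)\mathbf 1_{U<t}$.

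Fix $S$ and $E$, and let

$$
\Phi(\alpha)=\det[\chi_{x_k-\xi_{S_i}}(\alpha_i)],\qquad\Phi'(\beta)=\det[\chi_{\xi_{\bar S_j}-y_k}(\beta_j)].
$$

Each determinant vanishes when two of its arguments coincide, since two rows are then proportional. After relabeling the integration variables, the $(S,E)$ term of $\tilde G_t$ equals $\gamma^{|E|}B_{S,E}(-1)^{\sum(\xi_{\bar S_j}-y_j)}\mathcal I$, where

$$
\mathcal I=\oint\prod_i\frac{d\alpha_i\,d\beta_i}{(2\pi\mathrm i)^2}\;\frac{e^{t\sum_i(\alpha_i+\beta_i)}\,\Phi(\alpha)\Phi'(\beta)}{\prod_{(i,j)\in E}(\alpha_i+\beta_j-\gamma)} .
$$

We show that $\gamma^{|E|}\mathcal I$ is the integral in Eq. (S5). Regard $E$ as a bipartite graph on the variables. Call $\alpha_i$ *decaying* if $\min x-\xi_{S_i}\ge1$, and call $\beta_j$ decaying if $\xi_{\bar S_j}-\max y\ge1$. On an edge $\xi_{S_i}\le\xi_{\bar S_j}$, so these two integers have sum at least 1. Every edge therefore has a decaying endpoint.

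*Step 1.* Move the nondecaying $\alpha_i$ to circles of distinct radii $\ge4+\gamma$. Open the decaying ones into distinct vertical lines to the right of all these circles and of $4+\gamma$. No pole is crossed, and the arcs at infinity on the left do not contribute.

*Step 2.* Open the decaying $\beta_j$, one at a time, into distinct vertical lines. Take them so far right that $\operatorname{Re}\beta_j>3$ and $\operatorname{Re}(\alpha_i+\beta_j)\ge\gamma+1$ for all $i$. This crosses simple poles at $\beta_j=\gamma-\alpha_i$ for $(i,j)\in E$.

Each residue integrates to zero. To see this, regard it as a function of $\alpha_i$. The factor $e^{t(\alpha_i+\beta_j)}$ has become constant. The denominators that still involve $\alpha_i$ are $\alpha_{i'}-\alpha_i$ and $\beta_{j'}-\beta_j$, and their zeros are cancelled by those of $\Phi$ and $\Phi'$. The residue is thus holomorphic for $|\alpha_i|>2+\gamma$ and is $O(|\alpha_i|^{-3})$. Its integral over the circle or line of $\alpha_i$ vanishes. Fubini's theorem applies because all denominators are bounded below on the contours and the rows on vertical lines are integrable.

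*Step 3.* Now $\operatorname{Re}(\alpha_i+\beta_j-\gamma)\ge1$ on every edge. Write

$$
\frac1{\alpha_i+\beta_j-\gamma}=\int_0^\infty e^{-u_{ij}(\alpha_i+\beta_j-\gamma)}du_{ij}.
$$

We claim that for a nondecaying $\alpha_i$, the range $U_i>t$ contributes nothing. Put $\lambda_j=\alpha_i+\beta_j-\gamma$ for its neighbors $\beta_j$, all of which are decaying. Integrating the $u_{ij}$ over that range gives

$$
\sum_j\frac{e^{-t\lambda_j}}{\lambda_j\prod_{j'\ne j}(\beta_{j'}-\beta_j)} ,
$$

with $j,j'$ running over the neighbors. In the $j$th term, $e^{-t\lambda_j}$ cancels $e^{t\beta_j}$, and $\Phi'$ cancels the poles at $\beta_j=\beta_{j'}$. The remaining edge factors stay bounded and holomorphic as $\beta_j$ moves right. Since $\Phi'=O(|\beta_j|^{-2})$, the $\beta_j$ integral vanishes.

The same argument applies to a nondecaying $\beta_j$. Distinct nondecaying variables share no edge, so these restrictions can be imposed one after another.

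*Step 4.* Perform the contour integrals row by row. They give the two determinants in Eq. (S5), and the vertical lines supply the remaining restrictions $U_i<t$ and $V_j<t$.

It remains to check the initial condition. As $t\downarrow0$, the region $\Delta_t$ shrinks to a point, so only $E=\emptyset$ survives, and $f_p(0)\to\delta_{p,0}$. Because $\min x>\max y$, only $S=\{n+1,\dots,2n\}$ contributes. It gives $\Omega\det[\delta_{x_k,\xi_{n+i}}]\det[\delta_{y_k,\xi_j}]$, which is the initial value of $G_t$.

Both $G_t$ and $\tilde G_t$ solve the backward equation in a Banach space of exponentially bounded functions on which $L^{\sf T}$ is bounded. They therefore coincide. ∎

## III. Bounds near the front

Put $\epsilon=t^{-1/3}$. The sums to be bounded decrease with $l$, so we take $l=\lceil2t-\kappa t^{1/3}\rceil$. Let $l'=l-2nD$, and let $t$ be so large that $1.85t\le l'\le2t$.

Setting $x=m$ and $y=-m$ in Eq. (S5) gives

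$$
e^{n\gamma t}\Big\langle\prod_j\hat a^\dagger_{m_j}\hat a_{-m_j}\Big\rangle_t=\sum_{x',y'}\Psi_0(x';y')\sum_{S,E}b_{S,E}(-1)^{\sum_j\xi_{\bar S_j}}\int_{\Delta_t}d\nu_E\;\mathcal D, \tag{S6}
$$

where $\mathcal D=\det[f_{m_k-\xi_{S_i}}(U_i)]\det[f_{m_k+\xi_{\bar S_j}}(V_j)]$.

### A. Constraint on the shuffles

Follow the construction of $B_{S,E}$. In every spin word that occurs, the first $a$ slots contain at most as many up spins as right movers. This holds for $\Omega$. An exchange of slots $a,a+1$ brings one right mover and at most one up spin into those slots, and other exchanges change neither count.

Hence $b_{S,E}\ne0$ implies $\xi_{S_k}\le x'_k$ and $\xi_{\bar S_k}\ge y'_k$. With $p_i=l-\xi_{S_i}$ and $p'_j=l+\xi_{\bar S_j}$, every contributing term satisfies

$$
p_k\ge l'-r_k,\qquad p'_k\ge l'+r_k,\qquad p_i+p'_j\ge2l\quad\text{for }(i,j)\in E. \tag{S7}
$$

### B. Bounds on the rows

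Define the $\ell^2$ vectors $\mathbf f_p(U)=(f_{p+m}(U))_{m\ge0}$ and $\tilde{\mathbf f}_p(U)=e^{pU/t}\mathbf f_p(U)$. Recall that $\|v_1\wedge\dots\wedge v_n\|^2$ is the sum of the squared moduli of the maximal minors, and that it is at most $\prod\|v_i\|^2$. The Cauchy–Schwarz inequality and the last inequality in (S7) give

$$
\sum_m|\mathcal D|\le e^{-2l|u|/t}\Big\|\bigwedge_i\tilde{\mathbf f}_{p_i}(U_i)\Big\|\Big\|\bigwedge_j\tilde{\mathbf f}_{p'_j}(V_j)\Big\|\le e^{-2l|u|/t}\prod_kN_k, \tag{S8}
$$

where $N_k=\|\tilde{\mathbf f}_{p_k}(U_k)\|\,\|\tilde{\mathbf f}_{p'_k}(V_k)\|$. Since $2l/t\to4$, the exponential factor beats the weight $e^{\gamma|u|}$ when $\gamma<4$.

The vector $\mathbf f_p(U)$ is obtained by inserting $\mathbf e(z)=(z^m)_{m\ge0}$ into Eq. (S4), and $\|\mathbf e(z)\|=(1-|z|^2)^{-1/2}$. For $0\le U<t$ we have, with absolute constants,

$$
\|\tilde{\mathbf f}_p(U)\|\le C(t\mu^2)^{-1/2}e^{-p\mu+2t\sinh\mu}\qquad(p\ge0,\ 0<\mu\le1), \tag{S9}
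$$

$$
\|\tilde{\mathbf f}_p(U)\|\le Ce^{-p/100+0.8t}\qquad(p\in\mathbb Z). \tag{S10}
$$

To prove (S9), write $U=t\tanh\theta$ and $z=e^{-\theta-\mu+\mathrm i\omega}$ with $|\omega|\le\pi$. The scalar integrand in Eq. (S4) has modulus

$$
e^{-p(\theta+\mu)}\exp\big(2t\sinh\mu\,\cos\omega/\cosh\theta\big). \tag{S11}
$$

We have $\theta\ge U/t$. The integral $\int_{-\pi}^\pi e^{a\cos\omega}d\omega$ increases with $a>0$ and is at most $Ce^a/\sqrt a$. This gives (S9).

To prove (S10), take $|z|=e^{-b-0.01}$ with $b=U/t$. Since $0\le b\cosh b-\sinh b\le1/e$, we have $|\sinh(b+0.01)-b\cosh(b+0.01)|<0.4$, and the bound follows.

Call the index $k$ *near* if $|r_k|\le l'$, and *far* otherwise. Suppose $r_k\ge0$; for $r_k<0$, interchange the roles of $p_k$ and $p'_k$. For near $k$, apply (S9) with $\mu\le1/100$ to $p_k$ and with $2\mu$ to $p'_k$. For far $k$, apply (S10) to $p_k$ and (S9) with $\mu=1$ to $p'_k$, using $2\sinh1<2.36$. By (S7),

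$$
N_k\le\begin{cases}C(t\mu^2)^{-1}\exp[-\mu|r_k|+3\mu(2t-l')+4t\mu^3],&k\text{ near},\\[2pt]C\exp[-t/4-|r_k|/8],&k\text{ far}.\end{cases} \tag{S12}
$$

Taking $\mu=\epsilon$ gives, in both cases,

$$
N_k\le C\epsilon\,e^{-\epsilon|r_k|}. \tag{S13}
$$

Here and in Sec. IV, constants may depend on $n,\gamma,D,\kappa$.

### C. Approximation of the rows

Let $p\in\mathbb Z$, $\mu\in\{\epsilon,2\epsilon\}$, $0\le U\le t^{1/3}$ and $|d|\le2nD$. On the circle $z=e^{-\mu+\mathrm i\omega}$,

$$
|z^pe^{t(1/z-z)}|\le Ce^{-\mu(p-2t)-c\omega^2/\epsilon^2},
$$
$$
|z^de^{-U(z+1/z-2)}-1|\le C\big[U(\epsilon^2+\omega^2)+|d|(\epsilon+|\omega|)\big]e^{CU\omega^2}.
$$

Since $U\ll\epsilon^{-2}$, integration over $\omega$ yields

$$
|J_p(2t)|\le C\epsilon\,e^{-\mu(p-2t)},\qquad\|\mathbf f_p(0)\|\le C\epsilon^{1/2}e^{-\mu(p-2t)}, \tag{S14}
$$

$$
\|e^{2U}\mathbf f_{p+d}(U)-\mathbf f_p(0)\|\le C(U\epsilon^2+|d|\epsilon)\,\epsilon^{1/2}e^{-\mu(p-2t)}. \tag{S15}
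$$

## IV. Derivation of Eqs. (6) and (7)

We simplify Eq. (S6) in three steps, measuring all errors in $\ell^1$ over $m$. Recall that $|\Psi_0|\le1$ and that, by (S2), each $r$ admits boundedly many $d$.

*Step 1: truncation.* By (S8) and (S13), the region $|u|>t^{1/3}$ contributes $O(e^{-ct^{1/3}})$.

Call $r$ *separated* if $r_{k+1}-r_k>(4n+1)D$ for all $k$. By (S13), the remaining $r$ contribute $O(\epsilon)$, and there are none when $D=0$. For separated $r$, the $k$th pair occupies slots $2k-1$ and $2k$, and (A) gives

$$
\Psi_0(x';y')=\prod_k\mathrm i^{d_k}\langle\hat a^\dagger_{r_k+d_k}\hat a_{r_k}\rangle_0 . \tag{S16}
$$

This vanishes unless all $|d_k|\le D$.

*Step 2: replacement of the rows.* In $\mathcal D$, replace each $f_p(U)$ by $e^{-2U}J_p(2t)$ and each $\xi_a$ by $r_{\lceil a/2\rceil}$. Do this one row at a time, using (S14) and (S15). Assign the values $\epsilon$ and $2\epsilon$ to the two rows with index $k$ as in the near case of (S12). The error at fixed $r$ and $u$ is at most

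$$
C(|u|\epsilon^2+D\epsilon)\,e^{-4|u|}\prod_k\epsilon\,e^{-\epsilon|r_k|}.
$$

The total error is therefore $O(\epsilon^2+D\epsilon)$. We then extend the $u$ integral to $[0,\infty)^E$, at a cost $O(e^{-ct^{1/3}})$. It equals

$$
\int d\nu_E\,e^{-4|u|}=\Big(\frac\gamma{4-\gamma}\Big)^{|E|}=(q-1)^{|E|}.
$$

After summing over $E$, each crossing acts as the constant operator $Y=(q-1)-q\Pi$.

*Step 3: the spin amplitude.* If $S$ contains both slots of some pair, the first determinant now has two equal rows and vanishes. Only those $S$ with exactly one slot in each pair remain. They all carry the same factor $\det[J_{m_k-r_i}(2t)]\det[J_{m_k+r_j}(2t)]$.

For these $S$, choose the sequence of exchanges as follows. First make the $n(n-1)/2$ crossings that lead to $\{2,4,\dots,2n\}$. Then cross inside each pair where $S$ requires it.

The second stage preserves the spin content of each pair. From the first stage we thus need only words with one up spin in every pair. Such a word has at least $n(n-1)/2$ instances of an $\uparrow$ standing before a $\downarrow$, with equality only for $(\downarrow\uparrow)^n$. Each crossing creates at most one instance. So only $(\downarrow\uparrow)^n$ occurs, every crossing must act as $-q\Pi$, and the coefficient is $(-q)^{n(n-1)/2}$.

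The sign of the sorting permutation is $(-1)^{n(n-1)/2}$, times $-1$ for each $k$ with $d_k<0$. The second stage factorizes over the pairs, with

$$
Y|{\downarrow\uparrow}\rangle=(q-1)|{\downarrow\uparrow}\rangle-q|{\uparrow\downarrow}\rangle .
$$

Including the sign $(-1)^{\xi_{\bar S_k}}$, the $k$th pair gives

$$
\begin{cases}(-1)^{r_k}+(q-1)(-1)^{r_k+d_k},&d_k\ge0,\\(-1)(-q)(-1)^{r_k},&d_k<0.\end{cases}
$$

Since $2-q=q(1-\gamma/2)$, both cases equal $q(-1)^{r_k}\tau_{d_k}$. Multiplying by (S16) and summing over $d$, we obtain

$$
q^{n(n+1)/2}\sum_{r\text{ separated}}\Big(\prod_kg_{r_k}\Big)\det[J_{m_k-r_i}(2t)]\det[J_{m_k+r_j}(2t)].
$$

By (S14), restoring all $r_1<\dots<r_n$ costs $O(D\epsilon)$. The Cauchy–Binet formula then turns the sum into $\det[K_t(m_i,m_j)]$. The total error is $O(\epsilon^2+D\epsilon)$, which proves Eq. (6) with both rates.

Now assume (B). The bounded functions $v\mapsto g_{\lfloor v/\epsilon\rfloor}$ converge to $g$ when tested against intervals, hence also against $L^1$ functions. We use two standard facts [18]:

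$$
\epsilon^{-1}J_{\lfloor2t+x/\epsilon\rfloor}(2t)\to\mathrm{Ai}(x)\quad\text{locally uniformly},
$$
$$
\int_{\mathbb R}\mathrm{Ai}(x-v)\mathrm{Ai}(x'+v)\,dv=2^{-1/3}\mathrm{Ai}\big(2^{-1/3}(x+x')\big).
$$

By (S14), the rescaled product of Bessel functions in Eq. (5) is dominated by $Ce^{-x-x'-|v|}$ for $x,x'\ge-\kappa$. It therefore converges in $L^1(dv)$, and

$$
\epsilon^{-1}K_t(\lfloor2t+x/\epsilon\rfloor,\lfloor2t+x'/\epsilon\rfloor)\to g\,2^{-1/3}\mathrm{Ai}\big(2^{-1/3}(x+x')\big),
$$

with the bound $Ce^{-x-x'}$. Dominated convergence and the substitution $x\to2^{-2/3}x$ give

$$
\sum_{l_{t,s}\le m_1<\dots<m_n}\det[K_t(m_i,m_j)]\to\frac{g^n}{n!}\int_{(s,\infty)^n}\det\Big[\tfrac12\mathrm{Ai}\Big(\frac{x_i+x_j}2\Big)\Big]dx=g^nh_n(s).
$$

This proves Eq. (7). ∎

## V. Derivation of Eqs. (8) and (9)

Let $D=0$ and $\gamma\le1$. We find an absolute constant $\eta\in(0,1/2)$ such that

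$$
\Sigma_n\le C^ne^{-(\eta-\gamma)n^2}\qquad\text{for all }n\ge1,\ t\ge t_0, \tag{S17}
$$

where $C$ and $t_0$ depend only on $\kappa$. For $n>16t$ this follows from (S3).

For $n\le16t$, take $\mu=(\eta n/t)^{1/3}$ in (S12). Summing that bound over $r_k$ gives at most $Ce^{5\eta n}$ for a near index and $Ce^{-n/64}$ for a far index. We obtain the required decay from the first wedge product in (S8).

Choose $c_0\in(0,1]$ such that

$$
1-\frac{\cos\omega}{\cosh\theta}\ge c_0\min(1,\theta^2+\omega^2)\qquad(|\omega|\le\pi,\ \theta\ge0).
$$

Put $\Lambda=(12/c_0)^{1/2}$, and define $a>0$ by $e^{-2a}=1-(2\Lambda+4)^{-2}$. Fix $\eta$ so small that

$$
\Lambda(16\eta)^{1/3}\le\tfrac1{100},\qquad7\eta\le\tfrac1{64},\qquad48\eta\le a .
$$

For each near $k$, split the contour integral used for $\tilde{\mathbf f}_{p_k}(U_k)$ in (S9) into an *inner* part, where $\theta^2+\omega^2\le\Lambda^2\mu^2$, and an *outer* part. On the outer part,

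$$
1-\frac{\cos\omega}{\cosh\theta}\ge\frac{c_0}2\Big(\Lambda^2\mu^2+\frac{\omega^2}{\pi^2}\Big).
$$

By (S11), the outer part obeys (S9) with the extra factor $Ce^{-c_0\Lambda^2t\mu^3}=Ce^{-12\eta n}$. A far index has at least the same gain, because $e^{-n/64}\le e^{5\eta n}e^{-12\eta n}$.

Split the sum over $r$ into near and far ranges, and expand the wedge product into inner and outer parts. This gives at most $3^n$ terms. If at least $n/2$ indices are outer or far, the term is at most $C^ne^{5\eta n^2-6\eta n^2}$ after summation over $r$.

Otherwise more than $n/2$ indices are inner. For these indices the Gram determinant of the vectors $\mathbf e(z_i)$ is a Cauchy determinant, so

$$
\Big\|\bigwedge_i\mathbf e(z_i)\Big\|=\prod_i\|\mathbf e(z_i)\|\prod_{i<j}\Big|\frac{z_i-z_j}{1-z_i\bar z_j}\Big| .
$$

On the inner parts, $1-|z_i|^2\ge\mu$ and $|1-z_i\bar z_j|\le(2\Lambda+4)\mu$. Hence

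$$
\Big|\frac{z_i-z_j}{1-z_i\bar z_j}\Big|^2=1-\frac{(1-|z_i|^2)(1-|z_j|^2)}{|1-z_i\bar z_j|^2}\le e^{-2a}.
$$

Inserting this under the contour integrals gains a factor $C^ne^{-an^2/8}\le C^ne^{-6\eta n^2}$.

In both cases the product of the wedge norms in (S8), summed over $r$, is at most $C^ne^{-\eta n^2}$, uniformly in $u\in\Delta_t$. There are at most $4^n$ sets $S$. Since $2l/t-\gamma\ge2$,

$$
\sum_E2^{|E|}\int d\nu_E\,e^{-2l|u|/t}\le(1+\gamma)^{n^2}\le e^{\gamma n^2}.
$$

This proves (S17).

Set $\gamma_0=\eta$. For $\gamma<\gamma_0$, Eq. (7), the bound (S17) and dominated convergence give

$$
Q(\lambda e^{\gamma t},t,l_{t,s})\to\sum_n(\lambda g)^nq^{n(n+1)/2}h_n(s).
$$

The convergence is locally uniform in $\lambda$, and the limiting series converges absolutely. Equations (8) and (9) now follow termwise from

$$
\mathbb E\big(q^{1/2}e^{Z\sqrt{\ln q}}\big)^n=q^{n(n+1)/2},\qquad\mathbb E\big(q^{-1/2}e^{\mathrm iZ\sqrt{\ln q}}\big)^n=q^{-n(n+1)/2}. \qquad∎
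$$

## VI. Derivation of Eqs. (12) and (13)

The two-point problem is exactly solvable [9], and we derive the form needed here. For the alternating state and $n=1$, Eq. (S1) is solved by

$$
\Psi_t(x;y)=\tfrac12e^{\gamma t}\delta_{x,y}+\tfrac12(-1)^yP_{x-y}(t),
$$

where

$$
\dot P_d=2(P_{d-1}-P_{d+1})+\gamma\delta_{d,0}P_0,\qquad P_d(0)=\delta_{d,0}.
$$

The solution satisfies $P_{-d}=(-1)^dP_d$. For $d\ge0$ it is

$$
P_d=\oint\frac{dz}{2\pi\mathrm iz}\,z^dT(z)e^{2t(1/z-z)},\qquad T(z)=\frac{1+z^2}{1-\gamma z/2+z^2},
$$

on a small circle. The initial condition and the equations for $d\ge1$ are immediate. At $d=0$,

$$
\dot P_0+4P_1-\gamma P_0=2[J_1(4t)+J_{-1}(4t)]=0,
$$

as required. Summing $P_{2m}/2$ over $m\ge l$ gives

$$
e^{\gamma t}M_1(t,l)=\frac12\oint\frac{dz}{2\pi\mathrm iz}\,\frac{z^{2l}\,T(z)}{1-z^2}\,e^{2t(1/z-z)}.
$$

Let $l=l_{t,s}$ and $\delta=(2t)^{-1/3}$. Move the contour to $z=e^{-\delta\zeta}$ with $\operatorname{Re}\zeta=1$ and $|\operatorname{Im}\zeta|\le\pi/\delta$. There $z^{2l}e^{2t(1/z-z)}$ tends to $e^{\zeta^3/3-s\zeta}$ and is bounded by $Ce^{-c(\operatorname{Im}\zeta)^2}$. Also $|1\pm z|\ge c\delta$, and $|1-z^2|\ge c\delta$.

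For $\gamma=4$, no pole is crossed and $T=(1+z^2)/(1-z)^2$. Dominated convergence gives

$$
\delta^2e^{4t}M_1\to\frac12\int_{1+\mathrm i\mathbb R}\frac{d\zeta}{2\pi\mathrm i}\,\frac{e^{\zeta^3/3-s\zeta}}{\zeta^3}=\frac14\int_0^\infty y^2\mathrm{Ai}(s+y)\,dy,
$$

which is Eq. (12).

For $\gamma=4\cosh\vartheta$, the function $T$ is bounded on the new contour, so that integral is $O(1)$. The deformation crosses the pole $z=e^{-\vartheta}$, where $T(z)/z$ has residue $-\coth\vartheta$. Subtracting its contribution gives Eq. (13). ∎
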